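# A SHORT PROOF AND A REPAIR OF A RATE THEOREM FOR NONPARAMETRIC INSTRUMENTAL REGRESSION WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Theorem 1 of Adusumilli and Otsu (2018), which gives the $L_2$ rate of a wavelet deconvolution estimator for nonparametric instrumental regression when the measurement error density is known. We prove the theorem exactly as stated by one application of Bessel's inequality, which shows that its hypotheses cannot hold together. We then give a short direct proof of the same rate, for the same estimator, under modified hypotheses that can be met. The bias is controlled by a link condition or a stability condition, together with a lower bound on the series length. The stochastic error requires only second moments, unless the estimator is heavily undersmoothed. For that range we assume bounded densities and a smoothing parameter of order at most $n^{1/3}$.

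## 1. Introduction

The subject of this paper is the model

$$
\begin{aligned}
Y&=m(X^*)+U, &\qquad& E[U|W]=0,\\
X&=X^*+\epsilon, && \epsilon\perp\!\!\!\perp (X^*,W),
\end{aligned}\tag{1}
$$

in which all variables are scalar and the density $f_\epsilon$ of $\epsilon$ is known. The function $m$ is to be recovered from a random sample of $(Y,X,W)$. Adusumilli and Otsu (2018), hereafter AO, combined the series estimator of Horowitz (2011) with the wavelet deconvolution method of Pensky and Vidakovic (1999). Their main theorem asserts that

$$
\|\hat m-m\|_2=O_p\big(J_n^{-s_1}+\delta_n\big),\qquad \delta_n=\rho_n\zeta_n(J_n/n)^{1/2}.\tag{2}
$$

Here $J_n$ is a frequency cutoff and $s_1$ is the smoothness of $m$. The factors $\rho_n$ and $\zeta_n$ measure the ill-posedness due to endogeneity and to measurement error.

Our first result is a proof of that theorem in a few lines, covering both the mildly and the severely ill-posed cases. A lower bound on $\rho_n$ shows that the hypotheses conflict, so the theorem is true but vacuous. The lower bound is a simple instance of the classical principle that smooth kernels have small singular values (Weyl, 1912, Smithies, 1937, and Birman and Solomyak, 1977). We know of no earlier mention of this conflict, and of no proof of the theorem other than AO's.

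Such a proof says nothing about the estimator. Our second result therefore establishes (2) directly, under modified hypotheses that we verify in an example. The argument applies the textbook residual identity for instrumental variables to one approximant of $m$, obtained from the Whittaker–Shannon sampling formula. Compared with AO's proof, it needs no approximation of the joint density or of the reduced form, no comparison of two inverse operators, and no regularity of the wavelet. For sieve estimation without measurement error, the closest result is Chen and Christensen (2018, Appendix B).

Invertibility of the empirical operator needs some care. Display (20) of AO bounds a supremum over the unit sphere of the sieve, but the calculation given for it treats one element at a time. If $\delta_nJ_n^{1/2}\to0$, a one-line Frobenius norm bound suffices. For the wider range $\delta_n\to0$ we prove the uniform bound, assuming bounded densities and $J_n^3=O(n)$. The method is the Gaussian change of measure of Catoni and Giulini (2017, Section 4.1), who applied it to a truncated mean. Related dimension-free bounds appear in Zhivotovskiy (2024) and, for sub-Gaussian cross-covariances, in Chen and Sanz-Alonso (2026).

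Section 2 describes the estimator and the wavelet space. Section 3 states the two theorems and compares their hypotheses, and Section 4 summarizes. The proofs are in Appendix A and the example is in Appendix B. Numbered references to AO follow their accepted manuscript.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_p$ for the $L_p$-norm. Let $g^{\rm ft}(t)=\int e^{{\rm i}t\cdot x}g(x)dx$ and $\|g\|_{(s)}=\|(1+|\cdot|^2)^{s/2}g^{\rm ft}\|_2$. For finite $s$, the space $\mathcal S(\mathbb R^d,s)$ consists of those $g\in L_2(\mathbb R^d)$ with $\|g\|_{(s)}<\infty$. For $s=\infty$, the requirement is $\int|g^{\rm ft}(t)|^2e^{c|t|^\gamma}dt<\infty$ for some $c,\gamma>0$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

## 2. Estimator

### 2.1. Construction

Let $\phi$ be a real Meyer father wavelet. Both theorems use only the following properties: its integer translates are orthonormal, $\phi^{\rm ft}=1$ on $[-2\pi/3,2\pi/3]$, and $\phi^{\rm ft}=0$ outside $[-4\pi/3,4\pi/3]$. For positive integers $j_n$ and $L_n$, put

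$$
h=2^{-j_n},\qquad J_n=\frac{4\pi}{3h},\qquad \psi_k(x)=h^{-1/2}\phi(x/h-k).
$$

Let $\mathcal L_n$ be the span of $\{\psi_k\}_{|k|\le L_n}$, and let $P_n$ be the orthogonal projection onto it. When $f_\epsilon^{\rm ft}$ has no zeros, define

$$
\xi_k(x)=\frac1{2\pi}\int_{-J_n}^{J_n}e^{{\rm i}tx}\frac{\overline{\psi_k^{\rm ft}(t)}}{f_\epsilon^{\rm ft}(t)}dt,
\qquad
\zeta_n=\max_{|t|\le J_n}\frac1{|f_\epsilon^{\rm ft}(t)|}\ge1.
$$

Collect the functions with $|k|\le L_n$ into real column vectors $\psi$ and $\xi$. The estimator of AO is

$$
\hat m=\hat b^\top\psi,\qquad
\hat b=\hat Q^{-1}\frac1n\sum_{i=1}^n\psi(W_i)Y_i,\qquad
\hat Q=\frac1n\sum_{i=1}^n\psi(W_i)\xi(X_i)^\top.\tag{3}
$$

Averaging over $\epsilon$ cancels the denominator in $\xi_k$, so Fourier inversion gives

$$
E[\xi(X)|X^*,W]=\psi(X^*).\tag{4}
$$

For a vector $u$, the functions $u^\top\psi$ and $u^\top\xi$ have Fourier transforms supported in $[-J_n,J_n]$. Any such function satisfies $\|g\|_\infty\le J_n^{1/2}\|g\|_2$, by inversion and the Cauchy–Schwarz inequality. Together with Plancherel's identity, this yields

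$$
\|u^\top\psi\|_2=|u|,\qquad \|u^\top\xi\|_2\le\zeta_n|u|,\qquad
|\psi(w)|^2\le J_n,\qquad |\xi(x)|^2\le\zeta_n^2J_n.\tag{5}
$$

### 2.2. Two properties of the wavelet space

Let $f_{X^*W}\in L_2(\mathbb R^2)$ be the density of $(X^*,W)$, and define

$$
(Ag)(w)=\int g(x)f_{X^*W}(x,w)dx,\qquad A_n=P_nAP_n,\qquad
\rho_n=\sup_{0\ne\nu\in\mathcal L_n}\frac{\|\nu\|_2}{\|A\nu\|_2}.
$$

**Lemma 1.** *If $f_{X^*W}\in\mathcal S(\mathbb R^2,\sigma)$ with $\sigma\in[0,\infty)$, then $\rho_n\ge cL_n^{1/2}J_n^\sigma$ whenever $L_n\ge\sigma$.*

**Lemma 2.** *Let $m\in\mathcal S(\mathbb R,s_1)$ with $s_1\in(1/2,\infty)$, and let $|x|^{(1+\eta)/2}m(x)$ be bounded for some $\eta>0$. Then there are $m_n\in\mathcal L_n$ such that, for each finite $s\ge0$,*

$$
\|m-m_n\|_{(-s)}=O\big(J_n^{-s-s_1}+(J_n/L_n)^{\eta/2}\big).
$$

Thus the series length involves a trade-off. Increasing $L_n$ improves the approximation, but it also forces $\rho_n$ to grow.

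## 3. Asymptotic theory: Case of known $f_\epsilon$

### 3.1. The original hypotheses

The conditions of AO are as follows.

**Assumption 1.** *(i) For some $s\in[2,\infty]$ and $s_1\in[2,\infty)$, we have $f_{X^*W}\in\mathcal S(\mathbb R^2,s)$, $m\in\mathcal S(\mathbb R,s_1)$ and $Am\in\mathcal S(\mathbb R,s+s_1)$. (ii) $E[Y^2|W=w]$ is bounded in $w$. (iii) $f_\epsilon^{\rm ft}$ has no zeros. (iv) For some $\eta>0$, each of $f_{X^*W}$, $m$ and $Am$ is bounded after multiplication by $|\cdot|^{(1+\eta)/2}$.*

**Assumption 2.** *(i) $A$ is one-to-one. (ii) If $s<\infty$, then $\rho_n=O(J_n^s)$. If $s=\infty$, then $\rho_n=O(e^{cJ_n^\gamma})$. (iii) $\rho_n\|(A-A_n)\nu\|_2\le CJ_n^{-s_1}\|\nu\|_2$ for all $\nu\in\mathcal L_n$.*

**Theorem 1** (AO, Theorem 1). *Let Assumptions 1 and 2 hold, and let $\phi^{\rm ft}$ be $q$ times continuously differentiable with $q>s_1$. Let $J_n\to\infty$ and $\delta_n\to0$. Then (2) holds in each of the following cases:*

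*(i) $s<\infty$ and $J_n^{2(s+s_1)+1}/L_n^\eta\to0$;*

*(ii) $s=\infty$ and $n/L_n\to0$.*

The proof uses only Lemma 1, and shows that neither case can occur. The source of the conflict is that AO treat $\rho_n$ as bounded uniformly in $L_n$ (their footnote 7), whereas it is at least of order $L_n^{1/2}$.

### 3.2. Hypotheses that can be met

We retain the following conditions.

**Assumption 3.** *(i) $f_{X^*W}\in L_2(\mathbb R^2)$, $E[Y^2]<\infty$, and $f_\epsilon^{\rm ft}$ has no zeros. (ii) $m$ satisfies the conditions of Lemma 2. (iii) For all large $n$, $\rho_n$ is finite and $\|A_n\nu\|_2\ge c\rho_n^{-1}\|\nu\|_2$ for all $\nu\in\mathcal L_n$.*

Parts (i) and (ii) weaken Assumption 1. When $J_n\to\infty$, part (iii) follows from Assumption 2 (i) and (iii) by the triangle inequality. We measure the bias by

$$
B_n=\min_{\nu\in\mathcal L_n}\big\{\|m-\nu\|_2+\rho_n\|P_nA(m-\nu)\|_2\big\}.
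$$

**Theorem 2.** *Let Assumption 3 hold and $J_n\to\infty$. Suppose that either*

*(a) $\delta_nJ_n^{1/2}\to0$; or*

*(b) $\delta_n\to0$, $J_n^3=O(n)$, and $f_{X^*W}$ and its two marginals are bounded.*

*Then $\hat Q$ is invertible with probability tending to one, and*

$$
\|\hat m-m\|_2=O_p(B_n+\delta_n).\tag{6}
$$

*Moreover $B_n=O(J_n^{-s_1})$, so that (2) holds, in each of the following cases:*

*(i) for some $s\in[0,\infty)$, we have $\rho_n=O(J_n^s)$, $(J_n/L_n)^\eta=O(J_n^{-2(s+s_1)})$, and*

$$
\|Ag\|_2\le C\|g\|_{(-s)}\quad\text{for all }g\in L_2(\mathbb R);\tag{7}
$$

*(ii) $(J_n/L_n)^\eta=O(J_n^{-2s_1})$ and $\rho_n\|P_nA(m-P_nm)\|_2=O(J_n^{-s_1})$.*

Condition (a) holds whenever $\delta_n=O(J_n^{-s_1})$, and in particular when the two terms of (2) are balanced. Condition (b) is needed only under heavy undersmoothing. Its extra requirements follow from $\delta_n\to0$ if Assumption 1 holds with $\eta>1$. Indeed, $f_{X^*W}$ is then bounded by Sobolev embedding, its tail bound is integrable along lines, and $\rho_n\ge cJ_n$ by Lemma 1.

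Case (i) is the mildly ill-posed case. Inequality (7) is a link condition of the kind used by Chen and Reiss (2011). It is weaker than $f_{X^*W}\in\mathcal S(\mathbb R^2,s)$, as one sees by squaring and integrating the bound

$$
|(Ag)(w)|\le\|f_{X^*W}(\cdot,w)\|_{(s)}\|g\|_{(-s)}.
$$

Unlike that smoothness assumption, (7) is compatible with $\rho_n=O(J_n^s)$. Appendix B gives a model that satisfies Assumption 3, (a), (b) and (i) together.

The condition on $L_n$ in case (i) follows from AO's when $\eta\le1$. It is stronger than theirs when $\eta>1$, which is the relevant range because $L_n=O(\rho_n^2)$. For large $\eta$, their condition would permit $L_n/J_n\to0$, so that the centers $kh$ of all the basis functions would shrink to the origin.

Case (ii) does not require polynomial growth of $\rho_n$, and so accommodates severe ill-posedness. Its second requirement is a stability condition in the style of Blundell, Chen and Kristensen (2007, Assumption 6). This is an additional assumption, which we do not derive from smoothness of $f_{X^*W}$.

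## 4. Conclusion

As stated, the main theorem of AO follows from Bessel's inequality, because its hypotheses require more basis functions than the allowed ill-posedness permits. The rate itself remains valid under the modified conditions of Theorem 2. At the usual choices of the smoothing parameter, its proof needs only the sampling formula and second moments. We have not considered estimation of an unknown $f_\epsilon$.

## Appendix A. Mathematical Appendix

We drop the subscript $n$ from $J_n,L_n,\rho_n,\zeta_n,\delta_n$ and $B_n$.

### A.1. Proof of Lemma 1

Let $p=\lceil\sigma\rceil\le L$ and $(\Delta g)(x)=g(x-h)-g(x)$, so that $\Delta\psi_k=\psi_{k+1}-\psi_k$. For $-L\le k\le0$, the function $\Delta^p\psi_k$ lies in $\mathcal L_n$ and has norm at least one. The kernel of $A\Delta^p$ is a $p$-th difference of $f_{X^*W}$ in its first argument. Applying Bessel's inequality to this kernel for each $w$, and then Plancherel's identity, gives

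$$
\frac{L+1}{\rho^2}\le\sum_{k=-L}^0\|A\Delta^p\psi_k\|_2^2
\le\iint|e^{{\rm i}ht}-1|^{2p}\,|f_{X^*W}^{\rm ft}(t,u)|^2\,dt\,du
\le Ch^{2\sigma}.
$$

The last step uses $|e^{{\rm i}\theta}-1|^p\le2^p|\theta|^\sigma$. Since $h=4\pi/(3J)$, the lemma follows. ∎

### A.2. Proof of Theorem 1

In case (i) we have $L\to\infty$. Lemma 1 with $\sigma=s$ gives $\rho/J^s\ge cL^{1/2}\to\infty$, contrary to Assumption 2 (ii).

In case (ii), Lemma 1 with $\sigma=0$ gives $\delta^2\ge\rho^2/n\ge cL/n\to\infty$, contrary to $\delta\to0$.

The hypotheses are therefore never all satisfied, and the theorem holds. ∎

### A.3. Proof of Lemma 2

Fix a real even Schwartz function $K$ with $0\le K^{\rm ft}\le1$, $K^{\rm ft}=1$ on $[-1,1]$, and $K^{\rm ft}=0$ outside $[-2,2]$. Let $g(x)=\int m(x-hy)K(y)dy$. The transform of $m-g$ vanishes for $|t|\le1/h$ and is dominated by $|m^{\rm ft}|$. Hence

$$
\|m-g\|_{(-s)}\le h^{s+s_1}\|m\|_{(s_1)}.
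$$

The $2\pi/h$-periodization of $g^{\rm ft}$ has Fourier series $h\sum_kg(kh)e^{{\rm i}tkh}$. Since $2<2\pi/3$, the function $\phi^{\rm ft}(ht)$ equals one on the support of $g^{\rm ft}$ and zero on its other periodic copies. Multiplying the series by this function gives the sampling formula

$$
g=h^{1/2}\sum_{k\in\mathbb Z}g(kh)\psi_k\quad\text{in }L_2(\mathbb R).
$$

Let $m_n$ be the part of this sum with $|k|\le L$.

Because $s_1>1/2$, the transform $m^{\rm ft}$ is integrable and $m$ is bounded. Thus $|m(x)|\le C(1+|x|)^{-(1+\eta)/2}$. The same bound holds for $g$ with a larger constant, since $1+|x|\le(1+|x-hy|)(1+|y|)$ and $K$ decays rapidly. Therefore

$$
\|g-m_n\|_{(-s)}^2\le2\pi h\sum_{|k|>L}g(kh)^2\le Ch^{-\eta}\sum_{k>L}k^{-1-\eta}\le C(J/L)^\eta.
$$

The triangle inequality completes the proof. ∎

### A.4. Proof of Theorem 2

Let $\nu=b^\top\psi$ attain the minimum defining $B$. Whenever $\hat Q$ is invertible, (3) gives

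$$
\hat b-b=\hat Q^{-1}\bar e,\qquad
\bar e=\frac1n\sum_{i=1}^n\psi(W_i)\{Y_i-b^\top\xi(X_i)\}.
$$

Hence $\|\hat m-m\|_2\le B+\|\hat Q^{-1}\|\,|\bar e|$. We bound the two factors in turn.

*The inverse.* By (4), $Q=E\hat Q$ is the matrix of $A_n$ on $\mathcal L_n$, so its smallest singular value is at least $c/\rho$. Under (a), we bound the operator norm by the Frobenius norm and use (5):

$$
E\|\hat Q-Q\|^2\le n^{-1}E\big[|\psi(W)|^2|\xi(X)|^2\big]\le\zeta^2J^2/n=\delta^2J/\rho^2.
$$

Under (b), Section A.5 shows that

$$
E\|\hat Q-Q\|=O(\delta/\rho).\tag{8}
$$

In both cases $\rho\|\hat Q-Q\|=o_p(1)$. With probability tending to one, $\hat Q$ is therefore invertible and $\|\hat Q^{-1}\|\le C\rho$.

*The residual.* By (1) and (4), $E\bar e=E[\psi(W)(m-\nu)(X^*)]$. This is the coefficient vector of $P_nA(m-\nu)$, so $\rho|E\bar e|\le B$. Put $v=\{E(b^\top\xi(X))^2\}^{1/2}$. Independence and $|\psi|^2\le J$ give

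$$
\rho E|\bar e|\le B+\rho(J/n)^{1/2}\big\{(E[Y^2])^{1/2}+v\big\}.
$$

Under (a), the definition of $\xi$ and the Cauchy–Schwarz inequality yield

$$
v\le\|b^\top\xi\|_\infty\le\frac{\zeta}{2\pi}\int_{-J}^J|\nu^{\rm ft}|
\le\zeta\big(\|m^{\rm ft}\|_1+J^{1/2}B\big).
$$

Under (b), the density $f_{X^*}*f_\epsilon$ of $X$ is bounded, so (5) gives $v\le C\zeta|b|\le C\zeta(\|m\|_2+B)$. Since $\delta J^{1/2}\to0$ under (a) and $\delta\to0$ under (b), both bounds lead to $\rho E|\bar e|=O(B+\delta)$. Markov's inequality now proves (6).

*The bias.* In case (i), take $m_n$ from Lemma 2. By (7),

$$
B\le\|m-m_n\|_2+CJ^s\|m-m_n\|_{(-s)}=O(J^{-s_1}).
$$

In case (ii), evaluate the expression defining $B$ at $P_nm$, and use $\|m-P_nm\|_2\le\|m-m_n\|_2=O(J^{-s_1})$. ∎

### A.5. Proof of (8)

This step is needed only under (b). Put $S=\psi(W)$ and $T=\xi(X)/\zeta$, so that $|S|^2,|T|^2\le J$. Note that $J\ge4$. The joint and marginal densities of $(X,W)$ are bounded, because convolution with $f_\epsilon$ does not increase a supremum. By (5), for all unit vectors $u$ and $v$,

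$$
E\big[\{1+(u^\top S)^2\}\{1+(v^\top T)^2\}\big]\le C.\tag{9}
$$

Let $\lambda=\min\{(J/n)^{1/2},1/J\}$. For vectors $x$ and $y$, write $Z=(x^\top S)(y^\top T)$ and $\Lambda(x,y)=\log Ee^{\lambda(Z-EZ)}$. With $\chi(z)=z^2e^{z^2/(2J)}$, we have

$$
0\le\Lambda(x,y)\le E[e^{\lambda Z}-1-\lambda Z]
\le\lambda^2E[Z^2e^{\lambda|Z|}]
\le\lambda^2E[\chi(x^\top S)\chi(y^\top T)].
$$

Let $\gamma_{u,v}$ be the normal law for $(x,y)$ with mean $(u,v)$ and covariance $I/J$. Fix $S$ and a unit vector $u$. Under this law, $x^\top S$ is distributed as $\mu+\tau G$, where $G$ is standard normal, $\mu=u^\top S$, $\mu^2\le J$ and $0\le\tau\le1$. Thus

$$
\int\chi(x^\top S)\,d\gamma_{u,v}\le2E_G\big[(\mu^2+G^2)e^{1+G^2/4}\big]\le C(1+\mu^2).
$$

The analogous bound holds for $y^\top T$. Since $x$ and $y$ are independent, (9) gives $\int\Lambda\,d\gamma_{u,v}\le C\lambda^2$ for all unit $u$ and $v$.

Now let $D=n(\hat Q-Q)/\zeta$ and

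$$
R=\int\exp\{\lambda x^\top Dy-n\Lambda(x,y)\}\,d\gamma_{0,0}.
$$

Independence of the observations and Tonelli's theorem give $ER=1$. For unit $u$ and $v$, we have $\int\log(d\gamma_{0,0}/d\gamma_{u,v})\,d\gamma_{u,v}=-J$. Changing the measure to $\gamma_{u,v}$ and applying Jensen's inequality, we obtain

$$
\log R\ge\lambda u^\top Dv-Cn\lambda^2-J.
$$

The left side does not depend on $(u,v)$. Take the supremum over $(u,v)$, and then expectations. Since $E\log R\le0$ and $J^3=O(n)$,

$$
E\|\hat Q-Q\|\le\zeta\Big(C\lambda+\frac J{n\lambda}\Big)
\le C\zeta\Big\{\Big(\frac Jn\Big)^{1/2}+\frac{J^2}n\Big\}=O(\delta/\rho).\qquad∎
$$

## Appendix B. An example

This appendix shows that Theorem 2 is not vacuous. It plays no role in the proofs above.

Let $V(x)=2+x^2$ and $H=-d^2/dx^2+V$. By Mehler's formula, $H^{-1}$ has the positive symmetric kernel $\int_0^\infty e^{-2t}p_t(x,w)dt$, where

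$$
p_t(x,w)=(2\pi\sinh2t)^{-1/2}\exp\Big\{-\frac{(x^2+w^2)\cosh2t-2xw}{2\sinh2t}\Big\}.
$$

We have $p_t\le(2\pi\sinh2t)^{-1/2}$, $\int p_t(x,w)dw\le1$, and $\iint p_t=(2\pi/\sinh2t)^{1/2}$. The kernel can therefore be normalized to a bounded density $f_{X^*W}$ with bounded marginals. Then $A$ is a positive multiple of $H^{-1}$.

For real Schwartz functions $g$, integration by parts gives

$$
\|Hg\|_2^2=\|g''\|_2^2+2\int V(g')^2+\int(V^2-2)g^2\ge\|g''\|_2^2+\|g\|_2^2.
$$

Since $H$ maps the span of the Hermite functions onto itself, it follows by density that $\|Ag\|_{(2)}\le C\|g\|_2$ on $L_2(\mathbb R)$. Symmetry of $A$ and duality give (7) with $s=2$.

Take $\phi^{\rm ft}$ continuously differentiable and $L_n=h^{-2}$. For $\nu=u^\top\psi$ with $|u|=1$, we have $\|\nu'\|_2\le J_n$. Differentiating $\nu^{\rm ft}(t)=h^{1/2}\phi^{\rm ft}(ht)\sum_ku_ke^{{\rm i}kht}$ also gives $\|x\nu\|_2\le ChL_n\le CJ_n$. Hence $\|H^{1/2}\nu\|_2^2\le CJ_n^2$, and the Cauchy–Schwarz inequality yields

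$$
\|A\nu\|_2\ge\|A_n\nu\|_2\ge\langle A\nu,\nu\rangle\ge c\|H^{1/2}\nu\|_2^{-2}\ge cJ_n^{-2}.
$$

In the other direction, with $\Delta$ as in Section A.1, (7) gives $\|A\Delta^2\psi_0\|_2\le Ch^2$. Thus $\rho_n\asymp J_n^2$, and Assumption 3 (iii) holds.

Finally, let $m$ satisfy the conditions of Lemma 2 with $\eta=2s_1+4$. Let $U$ be any square-integrable disturbance with $E[U|W]=0$, and let $\epsilon$ be Laplace, so that $\zeta_n\asymp J_n^2$. For $J_n\asymp n^{1/(2s_1+9)}$, Assumption 3 and conditions (a), (b) and (i) all hold. Theorem 2 gives

$$
\|\hat m-m\|_2=O_p\big(n^{-s_1/(2s_1+9)}\big),
$$

which is the rate in display (14) of AO with $s=\alpha=2$.

## References

[1] Adusumilli, K. and T. Otsu (2018) Nonparametric instrumental regression with errors in variables, *Econometric Theory*, 34, 1256-1280.

[2] Birman, M. Sh. and M. Z. Solomyak (1977) Estimates of singular numbers of integral operators, *Russian Mathematical Surveys*, 32, 15-89.

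[3] Blundell, R., Chen, X. and D. Kristensen (2007) Semi-nonparametric IV estimation of shape-invariant Engel curves, *Econometrica*, 75, 1613-1669.

[4] Catoni, O. and I. Giulini (2017) Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747.

[5] Chen, J. and D. Sanz-Alonso (2026) Concentration inequalities for sample cross-covariances, arXiv:2605.16733.

[6] Chen, X. and T. M. Christensen (2018) Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression, *Quantitative Economics*, 9, 39-84.

[7] Chen, X. and M. Reiss (2011) On rate optimality for ill-posed inverse problems in econometrics, *Econometric Theory*, 27, 497-521.

[8] Horowitz, J. L. (2011) Applied nonparametric instrumental variables estimation, *Econometrica*, 79, 347-394.

[9] Pensky, M. and B. Vidakovic (1999) Adaptive wavelet estimator for nonparametric density deconvolution, *Annals of Statistics*, 27, 2033-2053.

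[10] Smithies, F. (1937) The eigen-values and singular values of integral equations, *Proceedings of the London Mathematical Society*, (2) 43, 255-279.

[11] Weyl, H. (1912) Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen, *Mathematische Annalen*, 71, 441-479.

[12] Zhivotovskiy, N. (2024) Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, *Electronic Journal of Probability*, 29; arXiv:2108.08198.
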